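# A Short Proof of Global Convergence for the Augmented Lagrangian Filter Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the global convergence theorem for the augmented Lagrangian filter line-search method of Chiang, Huang, and Zavala. Along an infinite run, the constraint violation tends to zero and a subsequence of the primal steps tends to zero. We assume the smoothness and boundedness properties used in the original analysis, together with its rule that a step size satisfying the switching condition does not trigger restoration. The proof consists of one lemma of elementary estimates and two inductions. It uses no area argument and does not distinguish between finitely and infinitely many filter updates. It also extends the range of the switching exponent from $s_h>1$ to $s_h>1/2$.**

***Index Terms*—Augmented Lagrangian, filter, global convergence, line search, nonconvex optimization.**

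## I. Motivation

Optimization on embedded hardware calls for inexpensive linear algebra. Chiang, Huang, and Zavala [1] obtain it by regularizing the Newton system in both the primal and the dual space, so that steps can be computed by Cholesky factorization. They globalize these steps with a filter [2] whose entries are the constraint violation and an augmented Lagrangian (AL). Their main result [1, Theorem III.3] states that the violation converges to zero and that a criticality measure has lower limit zero.

The proof in [1] follows Wächter and Biegler [3]. It uses nine lemmas and an intermediate theorem, and it refers to [3, Lemmas 5 and 10, Theorem 1] and to the area argument of [4, Lemma 3.3] for substantial steps. In this scheme, feasibility is proved in three stages: for runs with finitely many filter updates, along the updating iterations, and for runs that mix both kinds of iteration. Optimality then needs two separate line-search analyses, according to whether the number of updates is finite. The recent analysis of Xu and Shames [5] follows the same scheme.

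Other analyses change the setting. Kiessling, Leyffer, and Vanaret [6] streamline the proof by replacing the filter with a funnel, which gives a different algorithm. Gonzaga, Karas, and Vanti [7] and Ribeiro, Karas, and Gonzaga [8] study general filter schemes with a different update rule, under an efficiency hypothesis that must be verified for each type of step.

In this work, we keep the algorithm and shorten the proof by concentrating on the *largest* violations in the tail of the run. For feasibility, a late iterate whose violation is near the upper limit can pass the late filter entries only by lowering the AL. For optimality, an iterate whose violation is never exceeded afterward determines one interval of step sizes that is acceptable at every later iteration. Each argument shows that, if the conclusion failed, the AL would drop by a fixed amount infinitely often.

Several ingredients are borrowed. The step estimates are versions of those in [1] and [3]. An interval of acceptable steps that backtracking cannot skip appears in [3, Lemma 10] and, for trust-region radii, in [9]. Our filter-free region is related to the filter slack of [7], [8]. Comparing late filter entries with similar violations is also a familiar device; see [10] for a recent instance. To our knowledge, what is new is the choice of reference levels described above, which lets each half of the theorem follow from one induction. No cited result is used in the proof.

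Section II states the algorithm and the assumptions, and Section III contains the proof. Section IV explains by example why two points of [1] must be made precise: its uniform bounds are hypotheses, and its closed formula for the restoration threshold omits a case. Section V concludes.

## II. Algorithmic Development

### A. Basic Notation

Consider the problem

$$\min_x\; f(x)\quad\text{s.t.}\quad c(x)=0 \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. For a fixed $\delta^c\ge0$ and the Euclidean norm, define

$$h(x):=\tfrac12\|c(x)\|^2,\qquad L(x,y):=f(x)+y^Tc(x),\qquad AL:=L+\delta^ch.$$

A subscript $k$ denotes evaluation at the iterate $(x_k,y_k)$. We write $A_k$ for the Jacobian of $c$ and $\nabla L_k$ for the gradient of $L$ in $x$. A point is *feasible* if $c=0$ and *stationary* if $\nabla_xL=0$.

The step $(d_k,p_k)$ solves

$$\bar W_kd_k+A_k^Tp_k=-\nabla L_k,\qquad c_k+A_kd_k=\frac{1}{\delta_k^c}\,p_k. \tag{2}$$

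Here, $\bar W_k:=W_k+\delta_k^wI$ is a regularized Hessian approximation. The dual regularization $1/\delta_k^c\ge0$ is set to zero when $h_k=0$. The regularizations are chosen so that (2) is nonsingular and the *curvature test* (CT) and *dual perturbation test* (DPT) hold:

$$d_k^T\bar W_kd_k\ge\kappa\|d_k\|^2,\qquad \|c_k+A_kd_k\|\le\beta\|c_k\|. \tag{3}$$

The constants $\kappa>0$ and $\beta\in[0,1)$ are fixed, and we put $\sigma:=1-\beta$. The *criticality measure* is $\chi_k:=\|d_k\|$.

Let $h_k(\alpha)$ and $AL_k(\alpha)$ be the values at the trial point $(x_k+\alpha d_k,\,y_k+\alpha p_k)$. The predicted change of the AL is

$$m_k(\alpha):=\alpha\left[\nabla L_k^Td_k+p_k^T(c_k+\alpha A_kd_k)+\delta^cc_k^TA_kd_k\right]. \tag{4}$$

### B. Filter Line-Search Algorithm

Fix $\gamma_h,\gamma_{AL},\gamma_\alpha,\eta\in(0,1)$, $\kappa_h>0$, $s_{AL}\ge1$, $s_h>1/2$, and $0<\tau_1\le\tau_2<1$. (In [1], $s_h>1$.) The initial filter is $\mathcal F_0:=\{(h,AL):h\ge h^{\max}\}$, where $h^{\max}\in(h_0,\infty]$. Four conditions govern a trial step size $\alpha$.

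1) *Filter Condition FC:* $(h_k(\alpha),AL_k(\alpha))\notin\mathcal F_k$.
2) *Switching Condition SC:* $m_k(\alpha)<0$ and $[-m_k(\alpha)]^{s_{AL}}\alpha^{1-s_{AL}}>\kappa_hh_k^{s_h}$.
3) *Armijo Condition AC:* $AL_k(\alpha)\le AL_k+\eta\, m_k(\alpha)$.
4) *Sufficient Decrease Condition SDC:* $h_k(\alpha)\le(1-\gamma_h)h_k$ or $AL_k(\alpha)\le AL_k-\gamma_{AL}h_k$.

To *augment* the filter is to set

$$\mathcal F_{k+1}:=\mathcal F_k\cup\{(h,AL):h\ge(1-\gamma_h)h_k,\ AL\ge AL_k-\gamma_{AL}h_k\}. \tag{5}$$

Unless the algorithm stops at a stationary point, iteration $k$ proceeds as follows.

1) **Compute Step.** Find $(d_k,p_k)$ satisfying (2) and (3), and set $\alpha\leftarrow\alpha_k^{\max}\in(0,1]$.
2) **Line Search.** While $\alpha>\alpha_k^{\min}$, do the following.
   - a) If FC, SC, and AC hold, accept the trial point, set $\mathcal F_{k+1}:=\mathcal F_k$, and end the iteration.
   - b) If FC and SDC hold and SC fails, accept the trial point, augment the filter, and end the iteration.
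   - c) Otherwise, replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$.
3) **Restoration.** Find $(x_{k+1},y_{k+1})$ whose values satisfy FC and SDC, and augment the filter.

An iteration that ends in Step 2a is an *L-iteration*. The set of all other iterations is denoted by $\mathcal A$.

The restoration threshold combines the three rules in [1, (32), (34), (35)]:

$$\alpha_k^{\min}:=\gamma_\alpha\inf\Big\{\alpha>0:\ \text{SC holds, or }\alpha\ge\tfrac{\gamma_h}{2-2\beta},\text{ or }m_k(\alpha)\le-\gamma_{AL}h_k\Big\}. \tag{6}$$

Section IV-B discusses the closed formula [1, (37)]. The convergence proof uses only the property

$$\text{SC holds at }\alpha\quad\Longrightarrow\quad\alpha>\alpha_k^{\min}. \tag{7}$$

### C. Assumptions

**(A1)** The run is infinite, so in particular restoration always succeeds, and $\inf_k\alpha_k^{\max}>0$.

**(A2)** The functions $f$ and $c$ are twice differentiable, with bounded values and derivatives, on an open set $\mathcal C$ containing all segments $[x_k,\,x_k+\alpha_k^{\max}d_k]$.

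**(A3)** The sequence $\{AL_k\}$ is bounded below, and there are positive constants such that, for all $k$ and $\alpha\in(0,\alpha_k^{\max}]$,

$$\begin{gathered}\|d_k\|\le M_d,\qquad\|p_k\|\le M_p,\qquad|m_k(\alpha)|\le M_m\alpha,\\ |AL_k(\alpha)-AL_k-m_k(\alpha)|\le M_{AL}\alpha^2\|d_k\|^2.\end{gathered} \tag{8}$$

The original proof relies on all of these properties. The bounds (8) are those at the end of [1, Section II-A], the lower bound on the AL is used in [1, Lemma III.4], and [1, Lemma III.7] takes $\alpha_k^{\max}=1$.

*Remark:* Under (A2), assumption (A3) holds whenever $y_k$, $d_k$, and $p_k$ are bounded. Indeed, $AL_k$ and the bracket in (4) are then bounded. The last quantity in (8) is $|R_f+(y_k+\alpha p_k)^TR_c+\delta^cR_h|$, where the first-order Taylor remainders $R_f,R_c,R_h$ of $f,c,h$ are uniformly $O(\alpha^2\|d_k\|^2)$.

## III. Proof of Global Convergence

We first estimate the effect of one step, and then prove feasibility and optimality in turn.

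### A. Step Computation

**Lemma III.1:** Under (A2) and (A3), there is $M>0$ such that, for all $k$ and $\alpha\in(0,\alpha_k^{\max}]$,

$$\|c(x_k+\alpha d_k)\|\le(1-\sigma\alpha)\|c_k\|+M\alpha^2, \tag{9a}$$

$$AL_k(\alpha)\le AL_k+m_k(\alpha)+M\alpha^2, \tag{9b}$$

$$m_k(\alpha)/\alpha\le-\kappa\chi_k^2+M\|c_k\|. \tag{9c}$$

*Proof:* By DPT, the vector $c_k+\alpha A_kd_k=(1-\alpha)c_k+\alpha(c_k+A_kd_k)$ has norm at most $(1-\sigma\alpha)\|c_k\|$. Taylor's theorem and $\|d_k\|\le M_d$ give (9a), and (8) gives (9b). Substituting the first equation of (2) into (4) yields

$$m_k(\alpha)/\alpha=-d_k^T\bar W_kd_k+p_k^T\big(c_k-(1-\alpha)A_kd_k\big)+\delta^cc_k^TA_kd_k.$$

DPT implies $\|A_kd_k\|\le2\|c_k\|$ and $c_k^TA_kd_k\le-\sigma\|c_k\|^2\le0$. With CT, the right-hand side is therefore at most $-\kappa\chi_k^2+3M_p\|c_k\|$. ■

### B. Feasibility

The acceptance rules give $h_j<h^{\max}$ for all $j$. They also give, for $k\in\mathcal A$ and $j>k$,

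$$h_j\le(1-\gamma_h)h_k\quad\text{or}\quad AL_j\le AL_k-\gamma_{AL}h_k. \tag{10}$$

This is SDC when $j=k+1$, and it follows from FC and (5) when $j>k+1$.

**Theorem III.1:** Under (A1)–(A3), $\lim_{k\to\infty}h_k=0$.

*Proof:* Define the increasing function

$$\omega(t):=\min\{\gamma_{AL}t,\ \eta\kappa_hM_m^{1-s_{AL}}t^{s_h}\},\qquad t\ge0.$$

Since $|m_k(\alpha)|\le M_m\alpha$, SC implies $-m_k(\alpha)>\kappa_hM_m^{1-s_{AL}}h_k^{s_h}$. By AC,

$$AL_{k+1}\le AL_k-\omega(h_k)\qquad\text{for }k\notin\mathcal A. \tag{11}$$

Suppose that $\bar h:=\limsup_k h_k$, which is finite by (A2), is positive. Choose $t$ with $(1-\gamma_h)\bar h<t<\bar h$, and then $K$ with $(1-\gamma_h)h_k\le t$ for all $k\ge K$. We claim that

$$AL_j\le AL_k-\omega(h_k)\qquad\text{whenever }K\le k<j\text{ and }h_j>t. \tag{12}$$

Fix $j$ and use downward induction on $k$. If $k\in\mathcal A$, then $h_j>t$ excludes the first alternative in (10), and the second gives (12). If $k\notin\mathcal A$, combine (11) with $AL_j\le AL_{k+1}$. The latter is trivial for $k=j-1$ and follows from the induction hypothesis otherwise.

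Since $t<\bar h$, there are infinitely many indices $K\le j_1<j_2<\cdots$ with $h_{j_i}>t$. By (12), $AL_{j_{i+1}}\le AL_{j_i}-\omega(t)$ for all $i$. As $\omega(t)>0$, this contradicts the lower bound on $\{AL_k\}$. ■

### C. Optimality

We can now prove the main result, which contains [1, Theorem III.3].

**Theorem III.2:** Under (A1)–(A3), the algorithm of Section II-B, with the threshold (6) or any other threshold satisfying (7), generates iterates with

$$\lim_{k\to\infty}h_k=0\qquad\text{and}\qquad\liminf_{k\to\infty}\chi_k=0.$$

*Proof:* The first limit is Theorem III.1. Suppose that $\liminf_k\chi_k>0$. By (9c) and $c_k\to0$, there are $\mu>0$ and $K_0$ such that

$$m_k(\alpha)\le-\mu\alpha\qquad\text{for }k\ge K_0,\ \alpha\in(0,\alpha_k^{\max}]. \tag{13}$$

For $r>0$, put $\bar\alpha:=\sigma r/M$. Because $2s_h>1$, every sufficiently small $r$ satisfies

$$\bar\alpha\le\inf_k\alpha_k^{\max},\qquad M\bar\alpha\le(1-\eta)\mu,\qquad\mu^{s_{AL}}\tau_1\bar\alpha>\kappa_hr^{2s_h}. \tag{14}$$

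*Choice of a filter-free region.* We select such an $r$ and an index $K\ge K_0$ so that

$$\sup_{k\ge K}\|c_k\|\le r\qquad\text{and}\qquad\mathcal F_K\cap\{(h,AL):h<\tfrac12r^2,\ AL<AL_K\}=\emptyset. \tag{15}$$

If $c_k\ne0$ infinitely often, let $K$ maximize $\|c_k\|$ over a sufficiently late tail, and put $r:=\|c_K\|>0$. The maximum exists and is as small as we wish because $c_k\to0$. Since $\frac12r^2=h_K<h^{\max}$, (15) follows from (10) with $j=K$.

Otherwise, take $K>K_0$ with $c_k=0$ for all $k\ge K-1$. By (13), every trial step size of iteration $K-1$ satisfies SC, so this is an L-iteration by (7). Hence $(0,AL_K)$ lies outside the closed set $\mathcal F_{K-1}=\mathcal F_K$. So does $(\frac12r^2,AL_K)$ for small $r$, and (15) follows from the shape of the sets in (5).

*Induction.* Let $k\ge K$, and assume that $\mathcal F_k=\mathcal F_K$ and $AL_k\le AL_K$, as is the case for $k=K$. By (13)–(15), every trial step size $\alpha\ge\tau_1\bar\alpha$ satisfies SC:

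$$[-m_k(\alpha)]^{s_{AL}}\alpha^{1-s_{AL}}\ge\mu^{s_{AL}}\alpha>\kappa_hr^{2s_h}\ge\kappa_hh_k^{s_h}.$$

For $0<\alpha<\bar\alpha$, we have $M\alpha<\sigma r\le(1-\eta)\mu$. Lemma III.1 and (13) then give

$$AL_k(\alpha)\le AL_k+m_k(\alpha)+(1-\eta)\mu\alpha\le AL_k+\eta\,m_k(\alpha)<AL_K,$$

$$\|c(x_k+\alpha d_k)\|\le(1-\sigma\alpha)r+M\alpha^2<r.$$

Thus AC holds, and FC holds by (15). Consequently, any trial step size in $[\tau_1\bar\alpha,\bar\alpha)$ is accepted.

Backtracking starts at or above $\bar\alpha$ and cannot skip this interval. All step sizes that it tries are therefore at least $\tau_1\bar\alpha$ and satisfy SC. By (7), restoration is not called. Hence $k$ is an L-iteration, and

$$\mathcal F_{k+1}=\mathcal F_K,\qquad AL_{k+1}\le AL_k-\eta\mu\tau_1\bar\alpha.$$

This completes the induction and shows that $AL_k\to-\infty$, contradicting (A3). ■

*Remark:* By (2), $\nabla_xL(x_k,y_k+p_k)=-\bar W_kd_k$. Suppose also that $\{\bar W_k\}$ is bounded and that the iterates stay in a compact subset of $\mathcal C\times\mathbb R^m$. Theorem III.2 then gives a feasible and stationary limit point of $\{(x_k,y_k+p_k)\}$.

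*Remark:* Assumption (A1) does not conceal a failure of the line search. If $d_k=0$, then DPT forces $c_k=0$, and $(x_k,y_k+p_k)$ is feasible and stationary. Until this happens, every line search with the threshold (6) is finite. If $h_k>0$, then $\alpha_k^{\min}>0$. If $h_k=0$, then (9c) gives SC for every trial step size. The filter is therefore never augmented at such an iterate, so each $\mathcal F_k$ has positive distance from the line $h=0$. The estimates (9) then give FC and AC for small $\alpha$.

## IV. Case Studies

The following examples justify the formulation in Section II and are not part of the proof. Both use $\bar W_k=I$, $\kappa=1$, $\beta=0$, $1/\delta_k^c=0$, and $\alpha_k^{\max}=1$. In both, (2) is nonsingular and (3) holds.

### A. Uniform Bounds

In [1], the bounds on the steps are presented as consequences of nonsingularity and bounded derivatives. However, (A3) cannot be deduced in this way, and the theorem fails if it is simply omitted.

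Take $f=0$ and $c(x)=e^{-x}$ on $\mathcal C=(0,\infty)$, with $x_0,y_0>0$. System (2) gives $d_k=1$ and $y_k+p_k=e^{x_k}$. Restoration can always succeed by increasing $x$ and keeping $y$. Then $y_k>0$ throughout, so no iterate is stationary. Assumptions (A1) and (A2) hold, but $\chi_k=1$ for all $k$.

### B. Restoration Threshold

Let $a_k:=p_k^TA_kd_k$ be the coefficient of $\alpha^2$ in (4). The derivation in [1, (33), (36)] treats all three signs of $a_k$, but the summary formula [1, (37)] has no branch for $a_k<0$. Read literally, it assigns this case the constant threshold $\alpha_*:=\gamma_\alpha\gamma_h/(2-2\beta)$, contrary to the rule [1, (32)]. We regard this as a misprint, since the theorem is false under the literal reading.

To see this, let $N:=3/\alpha_*$, $f(u,v)=Nu^2/2$, and $c(u,v)=v$. At $x_k=(1,v)$ and $y_k=0$, with $v>0$, we have $d_k=(-N,-v)$, $p_k=v$, and $a_k=-v^2<0$. Uniformly for $\alpha\in(\alpha_*,1]$,

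$$m_k(\alpha)=-\alpha N^2+O(v^2),\qquad AL_k(\alpha)-AL_k=\tfrac N2\left[(1-\alpha N)^2-1\right]+O(v^2).$$

Since $\alpha N>3$, all these step sizes satisfy SC and violate AC when $v$ is small. Restoration is called, and it may return $x_{k+1}=(1,(1-\gamma_h)v)$ and $y_{k+1}=0$, which satisfy FC and SDC. Repeating this produces a run that satisfies (A1)–(A3), with $\mathcal C$ a large ball, and has $\chi_k\ge N$ for all $k$.

## V. Conclusion and Future Work

Under the bounds and the restoration rule used in the original analysis, global convergence of the AL filter method follows from three step estimates and two inductions, for every $s_h>1/2$. The linear system enters the convergence proof only through Lemma III.1. A natural next step is therefore to identify residual tolerances under which inexact or low-precision solutions of (2) still satisfy that lemma.
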